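# The Johnson Bound Is the Limit of Overlap-constrained Pattern Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Part discovery, non-maximum suppression and diverse sampling all look for valuable items that do not overlap too much. We determine when this task admits a constant-factor guarantee. An algorithm must return sets that pairwise share at most a fraction $\theta$ of their elements, and competes with the best family whose sets share at most a fraction $\theta'$. For $\theta'<\theta^2$, greedy suppression achieves a constant factor. For every $\theta'>\theta^2$, we prove that all constant factors are NP-hard. Even the factor $2^{(\log N)^\gamma}$, for some $\gamma>0$, is then impossible unless NP has randomized quasi-polynomial algorithms. We also find the corresponding threshold for separated point sets in every $\ell_p$ with $1\le p<\infty$. It lies at distance slack $2^{\max\{1/p,\,1-1/p\}}$.

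## 1 Introduction

Methods that mine visual patterns face many nearly identical candidates. The usual remedy is to take the best candidate, suppress everything that resembles it, and repeat. Song, Lee, Jegelka and Darrell [1] turned this remedy into an optimization problem. Each candidate patch has a neighborhood of at most $K$ matching patches. The goal is to cover many patches with neighborhoods of which no two overlap by more than a fraction $\theta$. They showed that greedy suppression loses at most a factor $\Delta+2$, where $\Delta$ is the largest number of candidates in conflict with a single one.

This guarantee deteriorates when near-duplicates abound, which is when suppression is needed. It also treats $\theta$ as exact, although $\theta$ is a tuning parameter. A user would be content with a selection that competes with all solutions of somewhat smaller overlap $\theta'$. Such slack defeats the usual hardness reductions, which encode a graph in tiny differences of overlap. One might therefore hope that any fixed slack allows a constant factor, perhaps by an algorithm more refined than greedy suppression.

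We show that the necessary slack is quadratic. Below $\theta'=\theta^2$, the Johnson bound from coding theory limits the damage of each suppression step, and the dependence on $\Delta$ disappears. Above $\theta'=\theta^2$, no efficient algorithm achieves any constant factor unless P = NP. The same holds when redundancy is measured by $\ell_p$ distance. In Euclidean space, the critical slack in the distance is $\sqrt2$.

The algorithmic half follows quickly from classical inequalities. Our main contribution is the matching hardness, which rests on two constructions. The first replaces each vertex of a graph by a cloud of binary strings. Independent sets become codes of distance almost $2t$, while any selection that avoids distances up to about $t$ can be rounded back to an independent set. The triangle inequality allows no better ratio. The second shows that independent set stays hard on graphs that break into bounded pieces when a small random fraction of the edges is cut. Together they show that, apart from the boundary case, greedy suppression has a constant guarantee whenever any polynomial-time algorithm has one.

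### 1.1 Related work

**Selection under conflicts.** The bound in [1] follows from the greedy analysis of Fisher, Nemhauser and Wolsey [2], whose charging argument we also use. Chekuri and Quanrud [3] treat submodular objectives on graphs with good elimination orders. For general graphs of degree $\Delta$, the approximability of independent set is close to $\Delta/\log^2\Delta$ [4, 5]. In all these works the algorithm and the optimum obey the same constraint.

**Diverse subsets.** In general metrics, the optimal factor for max-min dispersion is 2 [6]. Fahrbach et al. [7] use the same slack of 2 with submodular utilities. Addanki et al. [8] observe, for the version with fairness constraints, that 2 remains optimal when only a constant fraction of the required points is returned. That hardness result concerns arbitrary metrics. For the opposite problem of finding a large Euclidean subset of small diameter, Afshani and Hatami [9] give an algorithm with slack $\sqrt2+\varepsilon$, and hardness of a factor near $95/94$ at slack below $\sqrt{4/3}$. The packing inequalities that we need are due to Johnson [10] and, for $L_p$, can be found in Wells and Williams [11]. We know of no earlier hardness result that reaches the Johnson bound, or reaches the $L_p$ bound with an arbitrary constant loss in cardinality.

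**Geometric models of graphs.** Dumer, Micciancio and Sudan [12] exploited the fact that a ball of just over half the minimum distance can contain many BCH codewords. Karthik and Manurangsi [13] realize dense bipartite graphs between translates of a code. These are the closest predecessors of our clouds. We need to realize a whole input graph and to control all dense subsets of the clouds. To do so, we also borrow $\mathbb Z_2$-homology covers [14], adjacency sketches [15], and the Chebyshev expansion behind the Carne–Varopoulos bound [16]. We pass from distances to overlaps by bit sampling [17].

## 2 Approach

We first state the two thresholds and analyze the greedy algorithm. We then develop the two constructions and combine them into one gap problem. Section 3 derives both hardness results from that problem.

**Problem and main results.** Each candidate $b$ has a neighborhood $\Gamma(b)$, an arbitrary set of at most $K$ patches. The coverage of a selection $S$ is $F(S)=|\bigcup_{b\in S}\Gamma(b)|$. Call $S$ *$\theta$-diverse* if $|\Gamma(b)\cap\Gamma(b')|\le\theta K$ for all distinct $b,b'\in S$.

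The greedy algorithm of [1] picks a remaining candidate of largest marginal value, deletes it together with all candidates in conflict with it, and repeats until none remain.

We call a maximization problem with input size $N$ *strongly inapproximable* if both of the following hold:

- It is NP-hard to approximate within every constant factor.
- For some $\gamma>0$, it has no polynomial-time $2^{(\log N)^\gamma}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$.

**Theorem 1.** *Fix rationals $0<\theta<1$ and $0\le\theta'\le\theta$. Consider finding a $\theta$-diverse selection, measured against the best $\theta'$-diverse one.*

*(a) If $\theta'<\theta^2$, the greedy algorithm has approximation factor $1+\frac{\theta-\theta'}{\theta^2-\theta'}$. This holds for every nonnegative monotone submodular objective.*

*(b) If $\theta'>\theta^2$, the coverage problem is strongly inapproximable. This holds even if every neighborhood has exactly one patch in each of $K$ images.*

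**Theorem 2.** *Fix rationals $p\ge1$ and $c\ge1$, and let $c_p=2^{\max\{1/p,\,1-1/p\}}$. Given points in $\ell_p$ of any dimension and a radius $r>0$, consider finding a subset with pairwise distances at least $r/c$, measured against the best subset with pairwise distances at least $r$.*

*(a) If $c>c_p$, the greedy algorithm has approximation factor $1+\frac1{1-(c_p/c)^p}$ for every nonnegative monotone submodular objective.*

*(b) If $c<c_p$, the problem is strongly inapproximable, even for the objective $|S|$.*

**Greedy selection below the threshold.** Both upper bounds come from counting the optimal elements that one step can suppress.

*Proof (Theorems 1(a) and 2(a)).* Let $O$ be the benchmark solution and $S$ the greedy one. Suppose that each step deletes at most $n_0$ members of $O$. By submodularity, the marginal value of $o\in O$ with respect to $S$ is at most the gain of the step that deleted $o$. Hence $F(O)\le F(S\cup O)\le(1+n_0)F(S)$.

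A step that picks a member of $O$ deletes no other member. So suppose that it picks $b\notin O$ and deletes $o_1,\dots,o_n\in O$.

For Theorem 1, the sets $A_i=\Gamma(o_i)\cap\Gamma(b)$ have average size $sK$ with $s>\theta$. Cauchy–Schwarz over the patches of $\Gamma(b)$ gives
$$n^2s^2K\le\sum_{i,j}|A_i\cap A_j|\le nsK+n(n-1)\theta'K .$$
Thus $n\le(s-\theta')/(s^2-\theta')$. This expression decreases in $s$ for $s>\sqrt{\theta'}$, so we may take $n_0=(\theta-\theta')/(\theta^2-\theta')$.

For Theorem 2, consider the map $(x_i)_i\mapsto(x_i-x_j)_{i,j}$, with uniform probability measures on $[n]$ and $[n]^2$. Its norm is at most 2 on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By Riesz–Thorin interpolation its norm on $L_p$ is at most $c_p$. Apply this to each coordinate of the vectors $o_i-b$ and sum the $p$-th powers. We obtain $(1-1/n)r^p\le(c_pr/c)^p$, so we may take $n_0=1/(1-(c_p/c)^p)$. ∎

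**Lifting graphs to Hamming space.** We work with binary strings divided into $t$ parts of equal length. For two strings, let $d_k$ be the Hamming distance in part $k$. The strings are
$$\varepsilon\text{-far if }\sum_{k:\,d_k\ge2}d_k\ge(2-\varepsilon)t,\qquad \varepsilon\text{-close if }\sum_{k:\,d_k\ge2}d_k^{3/2}\le\varepsilon t .$$
Far strings have Hamming distance at least $(2-\varepsilon)t$, and close strings at most $(1+\varepsilon)t$. The finer definitions matter only for $p>2$.

All graphs are simple, and $\alpha(H)$ is the independence number of $H$. An *$\varepsilon$-sketch* of $H$ in a graph $B$ is a random map $\varphi:V(H)\to V(B)$ such that, for each pair $u\ne v$, the equivalence $uv\in E(H)\Leftrightarrow\varphi(u)\varphi(v)\in E(B)$ holds with probability at least $1-\varepsilon$.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is a constant $c_0$ with the following property. Let $H$ have $n$ vertices and an $\varepsilon/25$-sketch in $B$. Let $0<\delta<1/2$, and let $t\ge(|V(B)|+\log_2(n/\delta))^{c_0}$ be a power of two. Then there are equally long lists $P_v$, $v\in V(H)$, of strings with $t$ parts and length $t^{O(1)}$ such that:*

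*(i) If $u=v$ or $uv\notin E(H)$, any two distinct entries of $P_u$ and $P_v$ are $\varepsilon$-far.*

*(ii) There is a finite set $\Omega$, and for each $v$ and $A\subseteq P_v$ a function $G_A:\Omega\to[0,2]$ with mean $|A|/|P_v|$. If $uv\in E(H)$ and no entry of $A\subseteq P_u$ is $\varepsilon$-close to an entry of $A'\subseteq P_v$, then $\mathbb E[G_AG_{A'}]\le\delta$.*

*Given $t$ independent samples of the sketch, the lists can be constructed in time $2^{t^{O(1)}}$ with success probability at least $0.9$. The implied constants depend only on $\varepsilon$.*

The proof uses two standard facts [18, 19]. Let $m$ be a power of two with $m>2w$, and index $m$ coordinates by the field $\mathbb F_m$.

- The extended BCH code $\mathcal C\subseteq\mathbb F_2^m$ with parameter $w$ has minimum distance at least $2w+2$. Its dual $\mathcal C^\perp$ consists of the words $(\beta+\operatorname{Tr}Q(\xi))_{\xi\in\mathbb F_m}$, where $\beta\in\mathbb F_2$ and $Q$ is an $\mathbb F_m$-linear combination of $\xi,\xi^3,\dots,\xi^{2w-1}$. In particular $|\mathcal C^\perp|\le2m^w$.
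- Weil's bound states that $|\sum_\xi(-1)^{\operatorname{Tr}Q(\xi)}|\le(\deg Q-1)\sqrt m$ whenever $\deg Q$ is odd.

*Proof (Lemma 1).*

*Step 1: parameters.* Put $\varepsilon_0=\varepsilon/25$ and $\delta_0=\delta/12$. Form a graph $B'$ on $V(B)\times[\lceil1/\varepsilon_0\rceil]$ by joining two pairs when their first entries are adjacent in $B$. Add disjoint edges on new vertices until $|E(B')|$ is a power of two.

Let $M=t|E(B')|$ and $w=\lfloor(1-\varepsilon_0)t\rfloor$. Let $m$ be the least power of two with $m^{\varepsilon_0}\ge8t^2M^2$, and let $\mathcal C$ be the code above. Split its coordinates into $M$ *blocks*, the cosets of an additive subgroup of size $m/M$. Index the blocks by $[t]\times E(B')$. Finally, set
$$q=\lceil\ln(4/\delta_0)\rceil,\qquad J=\max\{(q+1)M,\ 3\log_2(2m^w)\},\qquad \eta=\frac{\delta_0}{2(2t)^q\sqrt{2M+1}},$$
$$D=\Big\lceil\sqrt{8J\ln(2/\eta)}\Big\rceil,\qquad W=\frac{2(2t)^q(3^D+1)}{\delta_0},\qquad \Lambda=\Big\lceil\frac{W^4}{\delta_0^4}(m+2\ln n+5)\Big\rceil .$$
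For large $c_0$, each of $|E(B')|$, $q$, $\log m$ and $\log n$ is at most $t^{0.01}$. Then $J=O(t^{1.02})$ and $\ln(2/\eta)=O(t^{0.02})$, so $D$ and $\log\Lambda$ are $O(t^{0.52})$. We may therefore assume that $t$ exceeds any required constant and that
$$D+q\le t^{0.6},\qquad\ln(n\Lambda)\le t^{0.6}.\tag{1}$$

*Step 2: the strings.* Replace each vertex $v$ by $\Lambda$ *nodes* $\nu=(v,l)$. For each $k\in[t]$, give $\nu$ a label $\varphi_k(\nu)\in V(B')$. Its first entry is the image of $v$ under the $k$-th sample of the sketch. Its second entry is independent and uniform.

Call two nodes adjacent if their vertices are adjacent in $H$. By Hoeffding's inequality and (1), the following hold for all pairs of distinct nodes with probability at least $0.99$:

- Adjacent nodes have adjacent labels for all but $2\varepsilon_0t$ values of $k$.
- Non-adjacent nodes have distinct, non-adjacent labels for all but $3\varepsilon_0t$ values of $k$.

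Fix such labels. Then draw an independent uniform shift $s_\nu\in\mathbb F_2^m$ for each node.

For $x\in\mathbb F_2^m$, let $x^k$ be its restriction to the blocks with first index $k$. View each coordinate in block $(k,e)$ as a parallel copy of the edge $e$. Then $x^k$ is a set of edges. Let $\partial x^k\in\mathbb F_2^{V(B')}$ indicate its vertices of odd degree. The list $P_v$ has one entry for each node $\nu=(v,l)$ and each $x\in\mathcal C+s_\nu$. Part $k$ of this entry is
$$\big(x^k,\ \partial x^k+\mathbf 1_{\varphi_k(\nu)}\big).$$
For entries $(\nu,x)$ and $(\nu',x')$ with $z=x+x'$, we have
$$d_k=|z^k|+\big|\partial z^k+\mathbf 1_{\varphi_k(\nu)}+\mathbf 1_{\varphi_k(\nu')}\big|.\tag{2}$$

*Step 3: far and close pairs.* If $\nu=\nu'$ and $x\ne x'$, then $z$ is a nonzero codeword, so $\sum_kd_k\ge2(1-\varepsilon_0)t$. No $d_k$ equals 1, because $|z^k|=0$ gives $d_k=0$ and $|z^k|=1$ gives $d_k=3$.

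If $\nu\neq\nu'$ are non-adjacent, then $d_k\ge2$ whenever their labels are distinct and non-adjacent. Indeed, if $|z^k|\le1$, the last vector in (2) is nonzero and has even weight. These two cases prove (i).

Now let $\nu,\nu'$ be adjacent. Let $Z_k$ be the block $(k,\varphi_k(\nu)\varphi_k(\nu'))$ if these labels are adjacent. Otherwise call $k$ exceptional, and let $Z_k$ be any fixed block with first index $k$. Call $z$ *short* if $z=e+z'$, where $e$ consists of one coordinate from each $Z_k$ and $|z'|\le D+q$.

For short $z$, (2) gives $d_k\le1+3|z'^k|$, with an additional 4 if $k$ is exceptional. Separating the parts with $z'^k=0$ from the others, we get
$$\sum_{k:\,d_k\ge2}d_k^{3/2}\le2\varepsilon_0t\cdot5^{3/2}+(8t^{0.6})^{3/2}\le\varepsilon t .$$
So two entries of adjacent nodes are close whenever $x+x'$ is short.

*Step 4: smoothing.* Let $\Omega=\mathbb F_2^m$, with inner product $\langle f,f'\rangle=\mathbb E[ff']$. We identify a signed measure $\omega$ on $\Omega$ with its convolution operator. Its *mass* is $\sum_z|\omega(z)|$, and its Fourier multiplier is $\hat\omega(a)=\sum_z\omega(z)(-1)^{a\cdot z}$.

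Let $S$ stay in place with probability $1/2$ and otherwise flip a uniform coordinate, so that $\hat S(a)=1-|a|/m$. By Weil's bound, every nonzero $b\in\mathcal C^\perp$ has weight at least $m/4$, and hence $0\le\hat S(b)\le3/4$.

Given $A\subseteq P_v$ and a node $\nu$ over $v$, let $A_\nu\subseteq\mathcal C+s_\nu$ be the corresponding portion of $A$. Put $f_\nu=|\mathcal C^\perp|\,\mathbf 1_{A_\nu}$, which has mean $|A_\nu|/|\mathcal C|$. Since $0\le f_\nu(x)\le\sum_{b\in\mathcal C^\perp}(-1)^{b\cdot(x+s_\nu)}$, we have
$$0\le S^Jf_\nu\le1+2m^w(3/4)^J\le2.\tag{3}$$
Define $G_A=\frac1\Lambda\sum_lS^{2J}f_{(v,l)}$. It has the required range and mean. It remains to bound the average of $\langle f_\nu,S^{4J}f_{\nu'}\rangle$ over the pairs of nodes above an edge of $H$.

*Step 5: approximation by short moves.* Fix adjacent nodes $\nu,\nu'$. Let $T_k$ flip a uniform coordinate of $Z_k$, and put $T=T_1\cdots T_t$. The multiplier of $T_k$ is $1-y_k$, where $y_k=2M|a\cap Z_k|/m\in[0,2]$. Let $Y=\sum_ky_k$, so $Y\le2M|a|/m$.

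We first invert $T$ approximately. Writing $h_i$ for the complete homogeneous symmetric polynomial of degree $i$, put
$$R=\sum_{i=0}^qh_i(I-T_1,\dots,I-T_t).$$
This measure has mass at most $2(2t)^q$ and is supported on vectors of weight at most $q$. The sums $R_k=\sum_{i\le q}h_i(y_1,\dots,y_k)$ satisfy $R_0=1$ and
$$(1-y_k)R_k=R_{k-1}-y_kh_q(y_1,\dots,y_k).$$
Multiply by $\prod_{j<k}(1-y_j)$, which has absolute value at most 1, and telescope. This gives $|1-\hat T\hat R|\le Y^{q+1}$. Also $\hat S^{2J}\le e^{-JY/M}\le e^{-(q+1)Y}$. Hence $(I-TR)S^{2J}$ has $L_2$ operator norm at most $e^{-q-1}$. By (3),
$$|\langle f_\nu,(I-TR)S^{4J}f_{\nu'}\rangle|\le4e^{-q-1}\le\delta_0.\tag{4}$$

Next we shorten the walk $S^{4J}$, as in [16]. Let $X$ be a sum of $4J$ independent uniform signs, and let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$. Then $y^{4J}=\mathbb E\,\mathrm{Ch}_{|X|}(y)$. Put $U(y)=\mathbb E[\mathrm{Ch}_{|X|}(y)\mathbf 1_{|X|\le D}]$. On $[-1,1]$ we have
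$$|U(y)-y^{4J}|\le\Pr[|X|>D]\le2e^{-D^2/(8J)}\le\eta .$$
The degree of $U$ is at most $D$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^D$.

The measure $TR\,U(S)$ is supported on short vectors. So if there is no close pair between $A_\nu$ and $A'_{\nu'}$, then $\langle f_\nu,TR\,U(S)f_{\nu'}\rangle=0$. Together with (4), this gives
$$\langle f_\nu,S^{4J}f_{\nu'}\rangle\le\delta_0+|\langle f_\nu,\omega f_{\nu'}\rangle|,\qquad\text{where }\omega=TR\,(S^{4J}-U(S)).\tag{5}$$
The measure $\omega$ depends on the labels but not on the shifts. Its mass is at most $\delta_0W$, and $|\hat\omega|\le\delta_0|\hat T|/\sqrt{2M+1}$.

*Step 6: a second moment.* We claim that for every $a$,
$$\sum_{b\in\mathcal C^\perp}\hat\omega(a+b)^2\le\delta_0^2.\tag{6}$$
For independent samples $e,e'$ from $T$, we have
$$\sum_{b\in\mathcal C^\perp}\hat T(a+b)^2=|\mathcal C^\perp|\;\mathbb E\big[(-1)^{a\cdot(e+e')}\mathbf 1_{e+e'\in\mathcal C}\big].$$
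This is largest at $a=0$, so it suffices to show $\sum_b\hat T(b)^2\le2M+1$.

Here $\hat T(b)$ is the product of the means of $(-1)^{b_\xi}$ over the blocks $Z_k$. If $b$ comes from a linear or zero polynomial $Q$, these means vanish unless $\operatorname{Tr}Q$ vanishes on the subgroup. Such words contribute at most $2M$.

Otherwise $Q$ has odd degree at least 3. The indicator of a block is an average of signed additive characters, so Weil's bound shows that each mean has absolute value at most $2tM/\sqrt m$. These words contribute at most
$$2m^w\left(4t^2M^2/m\right)^t\le2\left(4t^2M^2/m^{\varepsilon_0}\right)^t\le1 .$$
This proves (6).

*Step 7: all subsets at once.* Put $s=s_\nu+s_{\nu'}$. For a character $\chi$ of $\mathcal C$, define
$$\Phi_{\nu\nu'}(\chi)=|\mathcal C^\perp|\sum_{x\in\mathcal C}\omega(s+x)\chi(x),\qquad a_\nu(\chi)=\mathbb E_{x\in\mathcal C}\big[\mathbf 1_{A_\nu}(s_\nu+x)\chi(x)\big].$$
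Define $a_{\nu'}$ from $A'_{\nu'}$ in the same way. Fourier expansion on $\mathcal C$ gives
$$\langle f_\nu,\omega f_{\nu'}\rangle=\sum_\chi a_\nu(\chi)\,a_{\nu'}(\chi)\,\Phi_{\nu\nu'}(\chi),\qquad\sum_\chi a_\nu(\chi)^2\le1.\tag{7}$$
If $\chi(x)=(-1)^{a\cdot x}$, then $\Phi_{\nu\nu'}(\chi)=\sum_{b\in\mathcal C^\perp}\hat\omega(a+b)(-1)^{(a+b)\cdot s}$. Since $s$ is uniform, (6) yields $\mathbb E_s\,\Phi_{\nu\nu'}(\chi)^2\le\delta_0^2$.

Call the pair $\nu,\nu'$ *tame* if $|\mathcal C^\perp|\sum_{x\in\mathcal C}|\omega(s+x)|\le W$. For tame pairs, $|\Phi_{\nu\nu'}|\le W$. The expectation of the left side is the mass of $\omega$, so a pair fails to be tame with probability at most $\delta_0$.

Fix an edge $uv$ of $H$, and write $\operatorname{avg}$ for the average over the $\Lambda^2$ pairs of nodes above it. Consider the inequalities
$$\operatorname{avg}\mathbf 1_{\text{not tame}}\le2\delta_0,\qquad\operatorname{avg}\big[\mathbf 1_{\text{tame}}\,\Phi_{\nu\nu'}(\chi)^2\big]\le2\delta_0^2.\tag{8}$$
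Both averages depend on $2\Lambda$ independent shifts, and changing one shift changes them by at most $W^2/\Lambda$. By McDiarmid's inequality, each bound fails with probability at most $\exp(-\delta_0^4\Lambda/W^4)\le e^{-m-5}/n^2$. There are at most $2^m$ characters. So, with probability at least $0.99$, (8) holds for all edges and all $\chi$. This event does not involve $A$ or $A'$.

Now let $A,A'$ be as in (ii). Apply Cauchy–Schwarz to (7), first over the pairs of nodes and then over $\chi$:
$$\operatorname{avg}\big[\mathbf 1_{\text{tame}}|\langle f_\nu,\omega f_{\nu'}\rangle|\big]\le\sqrt2\,\delta_0\sum_\chi\sqrt{\operatorname{avg}a_\nu(\chi)^2\cdot\operatorname{avg}a_{\nu'}(\chi)^2}\le\sqrt2\,\delta_0 .$$
For tame pairs we use (5). For the others, (3) gives $\langle f_\nu,S^{4J}f_{\nu'}\rangle\le4$. Altogether $\mathbb E[G_AG_{A'}]\le(1+\sqrt2+8)\delta_0\le\delta$. ∎

The functions in (ii) can be rounded. Suppose that $G_v:\Omega\to[0,2]$ satisfy $\mathbb E[G_uG_v]\le\delta$ on every edge of a graph $H$. Draw a uniform $x\in\Omega$, keep each $v$ independently with probability $G_v(x)/2$, and delete one end of every surviving edge. The result is an independent set, so
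$$\sum_v\mathbb E\,G_v\le2\alpha(H)+\tfrac12\delta|E(H)|.\tag{9}$$

**Hard graphs with small cells.** Applied to a whole input graph, Lemma 1 takes superpolynomial time. For NP-hardness we will apply it only to a graph of constant size. This requires hard instances whose edges mostly stay inside bounded cells.

**Lemma 2.** *For all $L\ge3$ and $0<\mu<1$ there is a constant $\Delta_0$ for which the following is NP-hard. We are given a graph $H$, an integer $s$, and $L$ partitions of $V(H)$ into cells of size at most $\Delta_0$. Each edge is cut by at most two of the partitions. The task is to distinguish $\alpha(H)\ge s$ from $\alpha(H)<\mu s$.*

We reduce from Label Cover. An instance is a bipartite graph of left and right variables, with a set of allowed label pairs on each edge. Its value is the largest fraction of edges that one labeling satisfies. We use the following form of the PCP and parallel repetition theorems [20, 21, 22]. For every $\ell\ge1$, a 3SAT formula of size $n$ can be mapped in time $n^{O(\ell)}$ to an instance with degrees and alphabet size $2^{O(\ell)}$. The value is 1 if the formula is satisfiable and $2^{-\Omega(\ell)}$ otherwise.

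*Proof (Lemma 2).* Put $\mu_0=\mu^{2^{3L}}$ and $d=\lceil6L/\mu_0\rceil$. Take a Label Cover instance with edge set $E$, bounded degrees, bounded alphabet, and value either 1 or below $\mu_0/2$.

Replace each edge by a path of length $L$, obtaining a graph $X$. Along each path, heights run from 0 at the left variable to $L$ at the right one. Let $Y=E\times\mathbb Z_{2L}$. For a *phase* $0\le i<2L$, let $\pi(e,i)$ be the point on the path of $e$ at height $\min\{i,2L-i\}$. Apply $\pi$ coordinatewise to $Y^d$. We write $y\pm1_k$ for the result of changing the phase of $y_k$ by $\pm1$.

A vertex of $H$ is a pair $(y,\sigma)$ with $y\in Y^d$. If $\pi(y_k)$ is a variable, $\sigma_k$ is a label for it. If $\pi(y_k)$ is interior to the path of $e$, then $\sigma_k$ is an allowed pair of labels for the two ends of $e$. Join $(y,\sigma)$ and $(y',\sigma')$ if both conditions hold:

- $\sum_k\operatorname{dist}_X(\pi(y_k),\pi(y'_k))\le2$.
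- For some $k$, the entries $\sigma_k$ and $\sigma'_k$ give different labels to the same variable.

For $\tau\in[L]$, round points of height below $\tau$ to their left variable, and all other points to their right variable. Partition $\tau$ groups the vertices of $H$ by the rounded tuple $\pi(y)$. Its cells have bounded size. A step between heights $i-1$ and $i$ changes the rounding only for $\tau=i$, so each edge is cut at most twice.

Let $s=|Y|^d$. A labeling of value 1 gives an independent set of size $s$.

Conversely, let $I$ be independent with $|I|\ge\mu s$. Members of $I$ with the same $\pi(y)$ have the same $\sigma$. Let $A$ be the set of $y\in Y^d$ such that $\pi(y)$ occurs in $I$. Then $A$ has density at least $\mu$, and each $y\in A$ has an assignment $\sigma$ that depends only on $\pi(y)$.

Choose $y^0\in Y^d$ and $k,j_1,\dots,j_{3L}\in[d]$ independently and uniformly, and put
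$$y^i=y^{i-1}+1_k-1_{j_i}.$$
Each pair $(y^i,k)$ is uniform. Let $u_i(y,k)$ be the probability that $y^0,\dots,y^i\in A$, given $y^i=y$ and $k$. Let $p_i=\mathbb E\,u_i$. Substituting $z=y^i+1_k$ and using $u_i(y,k)\le\mathbf 1_A(y)$, we get
$$p_{i+1}=\mathbb E_z\Big[\mathbb E_k\,u_i(z-1_k,k)\cdot\mathbb E_j\,\mathbf 1_A(z-1_j)\Big]\ge\mathbb E_z\Big[\big(\mathbb E_k\,u_i(z-1_k,k)\big)^2\Big]\ge p_i^2 .$$
Hence, with probability at least $\mu_0-3L/d\ge\mu_0/2$, the whole walk stays in $A$ and no $j_i$ equals $k$.

Fix all random choices except the edge $e=uv$ in coordinate $k$, in such a way that this event still has probability at least $\mu_0/2$. Coordinate $k$ has phase 0 at a fixed time $i<2L$. The tuple $\pi(y^i)$ depends on $e$ only through $u$, and $\pi(y^{i+L})$ only through $v$. Label $u$ and $v$ by the entries $\sigma_k$ at these tuples, and arbitrarily if the tuples do not occur in $I$.

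Suppose that the walk stays in $A$. Consecutive tuples are at distance 2, so their entries $\sigma_k$ are consistent. Between times $i$ and $i+L$, coordinate $k$ traverses the path of $e$. The labels of $u$ and $v$ therefore agree with the allowed pair in its interior. So the value is at least $\mu_0/2$, and must be 1. ∎

**A common gap problem.** An *item* consists of a string with $t$ parts and a word of $L$ symbols. We call two items

- *separated* if their strings are $\varepsilon$-far, or their words differ in every position;
- *redundant* if their strings are $\varepsilon$-close and their words differ in at most $\varepsilon L$ positions.

Given a list of items and an integer $s$, the *$g$-gap problem* is to distinguish two cases. In the first, some $s$ items are pairwise separated. In the second, every set of items without a redundant pair has size at most $s/g$.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$.*

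*(a) For every constant $g\ge1$, the $g$-gap problem is NP-hard, with $L$ and the string length constant.*

*(b) 3SAT of size $n$ reduces to the $n^{\Omega(1)}$-gap problem in randomized time $2^{\operatorname{polylog}n}$, with $L=1$ and strings of length $\operatorname{polylog}n$.*

*Proof.* (a) Take $H$ from Lemma 2 with $L=\lceil2/\varepsilon\rceil$ and $\mu=1/(3g)$. Let $H^*$ join two vertices if they share a cell in some partition. Then $H\subseteq H^*$, and $H^*$ has maximum degree at most $\Delta_1=L\Delta_0$. Color its vertices greedily with $\Delta_1^2+1$ colors so that distinct vertices within distance two receive different colors.

Let $B$ be the graph of all pairs $(i,I)$, where $i$ is a color and $I$ a set of colors. Join $(i,I)$ and $(i',I')$ if $i\ne i'$, $i\in I'$ and $i'\in I$. Let $\varphi(v)$ consist of the color of $v$ and the set of colors of its neighbors in $H$.

The map $\varphi$ sends edges of $H$ to edges of $B$. If distinct $u,v$ share a cell but are not adjacent in $H$, then neither $v$ nor any $H$-neighbor of $v$ has the color of $u$. In that case $\varphi(u)$ and $\varphi(v)$ are distinct and non-adjacent.

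Apply Lemma 1 to $B$ itself, with the identity as sketch and $\delta=(\Delta_1+1)^{-2}$. The resulting lists have a common length $P$. They do not depend on the input, so they can be built into a deterministic reduction. For each $v\in V(H)$ and each entry of $P_{\varphi(v)}$, create an item with that string. Its word lists the $L$ cells of $v$.

By Lemma 1(i), the items over an independent set of $H$ are pairwise separated. This gives $\alpha(H)P$ such items.

Conversely, take a set without redundant pairs, and let $A_v\subseteq P_{\varphi(v)}$ be its portion over $v$. The words of adjacent vertices differ in at most $2\le\varepsilon L$ positions. So Lemma 1(ii) gives $\mathbb E[G_{A_u}G_{A_v}]\le\delta$ on every edge. Since $\alpha(H)\ge|V(H)|/(\Delta_1+1)$, inequality (9) bounds the size of the set by $3\alpha(H)P$. The gap is at least $1/(3\mu)=g$.

(b) Take Label Cover with $\ell=\lceil\log_2n\rceil$, and let $H$ be its conflict graph [23]. The vertices are the tuples $(u,v,a,b)$, where $(a,b)$ is an allowed pair on the edge $uv$. Two tuples are adjacent if $u=u'$ and $a\ne a'$, or if $v=v'$ and $b\ne b'$. Then $\alpha(H)$ is the largest number of simultaneously satisfiable edges, so it has a gap of $n^{\Omega(1)}$.

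Hash the four entries by independent random functions into $[\lceil100/\varepsilon\rceil]$, and use the same adjacency rule on the hashed tuples. All four equality tests are preserved with probability at least $1-\varepsilon/25$. This is a sketch in a graph of constant size.

Apply Lemma 1 with $\delta=1/(4|V(H)|^2)$ and $t=\operatorname{polylog}n$. Make each entry an item, and give all items the same word. As before, there are $\alpha(H)P$ pairwise separated items, and by (9) a set without redundant pairs has size at most $3\alpha(H)P$. ∎

## 3 Hardness results

We now turn items into (1) neighborhoods of patches and (2) points of $\ell_p$. Both conversions lose only a constant factor in the gap. They take polynomial time on the instances of Lemma 3(a), which gives NP-hardness for every constant factor.

On the instances of Lemma 3(b), they take time and produce size $N$ at most $2^{(\log n)^C}$, for a constant $C$. With $\gamma=1/(2C)$ we have $2^{(\log N)^\gamma}\le2^{\sqrt{\log n}}$, which is below the gap $n^{\Omega(1)}$. So each conversion proves strong inapproximability.

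**Overlap-constrained coverage.** Bit sampling turns Hamming distance into an exponent. The factor two between far and close strings thereby becomes the square in Theorem 1.

*Proof (Theorem 1(b)).* Choose $\theta<\theta_1<\theta_2<\sqrt{\theta'}$. Then choose $\varepsilon<1$, the reciprocal of an integer, so small that
$$(1-\varepsilon)^2\theta_1^{1+\varepsilon}>\theta,\qquad\theta_2^{2-\varepsilon}\le\theta' .$$
Take the items of Lemma 3, with strings of length $n_1$. For an integer $Z>t/(\theta_2-\theta_1)$ of order $t$, some $\rho=i/Z$ satisfies $\theta_1\le\rho^t\le\theta_2$. This is because consecutive values of $(i/Z)^t$ in $[0,1]$ differ by at most $t/Z$.

Create one image for each pair $(\tau,\xi)\in[L]\times[Z]^{n_1}$. In this image, the patch of an item is named by the $\tau$-th symbol of its word together with its bits at the positions $j$ with $\xi_j>i$. Suppose two items have Hamming distance $h$ and words that agree in a fraction $a$ of the positions. Then they have the same patch in exactly a fraction $a\rho^h$ of these images.

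Take $1/\varepsilon-1$ copies of each image. Add $LZ^{n_1}$ further images in which every item has a private patch. Let $K$ be the total number of images, so that $\varepsilon K$ of them are private. The neighborhood of an item consists of its $K$ patches.

Separated items share at most $\theta_2^{2-\varepsilon}K\le\theta'K$ patches. Redundant items share at least $(1-\varepsilon)^2\theta_1^{1+\varepsilon}K>\theta K$. Moreover, $\varepsilon K|S|\le F(S)\le K|S|$ for every $S$.

In the first case of the gap problem, some $\theta'$-diverse selection therefore covers at least $\varepsilon Ks$ patches. In the second case, every $\theta$-diverse selection covers at most $Ks/g$. ∎

**Separated subsets in $\ell_p$.** For $p\le2$ the strings themselves can serve as points. For $p>2$ we must enlarge the ratio between one flip and two.

**Lemma 4.** *For all $p\ge1$ and $0<\zeta<1$ there is a constant $C_1$ with the following property. For every $m'$ there is a map $\psi:\{0,1\}^{m'}\to\ell_p$, explicit and of dimension $2^{O(m')}$, such that $\|\psi(x)-\psi(x')\|_p^p$ is a function $Q(j)$ of the Hamming distance $j$, and*
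$$Q(1)\le1+\zeta,\qquad(1-\zeta)\,c_p^p\,j/2\le Q(j)\le C_1j^{3/2}\quad(2\le j\le m').$$

*Proof.* For $p\le2$ we have $c_p^p=2$, and the identity works. Let $p>2$, so that $c_p^p/2=2^{p-2}$. Let $X_j$ be a sum of $j$ independent uniform signs. Then
$$\mathbb E|X_j|^p\ge2^{p-2}j\qquad(j\ge2).\tag{10}$$
For $j=2$ this is an equality. For $j\ge4$ it follows from $\mathbb E|X_j|^p\ge j^{p/2}$. For $j=3$, the AM–GM inequality gives $\frac13\mathbb E|X_3|^p=\frac14+\frac34\,3^{p-2}\ge3^{3(p-2)/4}\ge2^{p-2}$.

For an integer $a\ge1$, map $x$ to the random variable $\operatorname{dist}(u+\sum_is_ix_i,\,2a\mathbb Z)$. Here the $s_i$ are uniform signs and $u$ is uniform modulo $2a$, all independent. Let $Q_a(j)$ be the resulting $p$-th power of the $L_p$ distance. The function $\operatorname{dist}(\cdot,2a\mathbb Z)$ takes values in $[0,a]$ and has slope $\pm1$ between consecutive multiples of $a$. Hence
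$$\mathbb E\big[|X_j|^p(1-|X_j|/a)_+\big]\le Q_a(j)\le\min\{\mathbb E|X_j|^p,\ a^p\}.\tag{11}$$

Put $\beta=\min\{3/2,(p+2)/4\}$, so that $1<\beta<p/2$. Let $Q_*=\sum_aa^{2\beta-p}Q_a$, summed over the powers of two $1\le a\le16m'$. We claim that $Q_*(j)=\Theta(j^\beta)$ for $1\le j\le m'$, with constants that depend only on $p$.

For the upper bound, split the sum at $a=\sqrt j$ and use (11) with $\mathbb E|X_j|^p=O(j^{p/2})$. For the lower bound, use the single term with $8\sqrt j\le a<16\sqrt j$. The Paley–Zygmund and Chebyshev inequalities give $\sqrt j/2\le|X_j|\le4\sqrt j$ with probability at least $1/8$. So $Q_a(j)=\Omega(j^{p/2})$ by (11), and the claim follows.

Choose a constant $\kappa>0$ with $\kappa Q_*(1)\le\zeta$. Then choose a constant $j_0$ with $\kappa Q_*(j)\ge2^{p-2}j$ for $j>j_0$, and put $a_0=\lceil j_0/\zeta\rceil$. A weighted $\ell_p$-sum of the maps above realizes $Q=Q_{a_0}+\kappa Q_*$. For $2\le j\le j_0$ the required lower bound follows from (10) and (11). The upper bounds follow from (11) and the claim. ∎

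*Proof (Theorem 2(b)).* Apply $\psi$ to each of the $t$ parts of an item. For each of its $L$ symbols, append the indicator vector of that symbol, scaled by $(c_p^pt/(2L))^{1/p}$. The $p$-th power of the distance between two items is then

- at least $(1-\zeta)(1-\varepsilon/2)\,c_p^p\,t$ if they are separated;
- at most $(1+\zeta+C_1\varepsilon+c_p^p\varepsilon)\,t$ if they are redundant.

Since $c<c_p$, we can choose $\zeta$ and then $\varepsilon$ so that the ratio of these bounds is strictly above $c^p$. The strict inequality leaves room to round the coordinates to rationals. We can then choose a rational $r$ such that separated items have distance at least $r$ and redundant items have distance below $r/c$. Deleting repeated points changes neither optimum, so the gap of Lemma 3 carries over. ∎

**Consequences.** The experiments in [1] use an overlap fraction of $\theta=1/20$. In our model, greedy suppression with this setting is within a factor 40 of every selection with overlaps at most $1/800$, whatever the value of $\Delta$. Against any fixed overlap above $1/400$, every constant factor is NP-hard.

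For $\theta'\le\theta^2/2$ the greedy factor is at most $1+2/\theta$, and this order is optimal as $\theta\to0$. Indeed, with $K=\lceil1/\theta\rceil-1$ the problem contains $K$-set packing, which is hard to approximate within $\Omega(K)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [24].

Theorem 2 also applies to max-min dispersion with a relaxed number of points. For $c>c_p$, trying all pairwise distances as $r$ finds $\Omega(k)$ points whose minimum distance is within a factor $c$ of the best achievable with $k$ points. For $c<c_p$ this is NP-hard, however small the constant in $\Omega(k)$.

**Scope.** The constraint in [1] also counts patches that overlap spatially without being identical. Theorem 1(b) applies to that model unchanged, since the patches in our images can be drawn as disjoint boxes. For the upper bound, suppose that each neighborhood has at most one patch per image, and that the patches overlapping any given patch split into $\kappa$ groups of mutually overlapping patches. The same count, over at most $\kappa K$ groups, gives the factor $1+(\theta-\theta')/(\theta^2/\kappa-\theta')$ for $\theta'<\theta^2/\kappa$. We do not settle the boundary cases $\theta'=\theta^2$ and $c=c_p$, or whether the hardness factor can be raised to a power of $N$.

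**Conclusion.** Constant-factor selection under an overlap constraint ends at the Johnson bound $\theta'=\theta^2$, and under an $\ell_p$ distance constraint at slack $c_p$. On the tractable side, greedy suppression already gives a constant. Any fixed step past either threshold makes every constant factor NP-hard.
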